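# Clique Expansions of Overlapping Hypergraphs: Detectability Thresholds and a Low-Degree Gap for Two Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a hypergraph are often sought in its clique expansion, the unweighted graph that links two nodes whenever they share a hyperedge. We determine what this costs in the hypergraph stochastic block model of Ruggeri, Lonardi and De Bacco. We consider two equal groups, Poisson multiplicities, a signal at the critical scale, hyperedge sizes up to $N^{1/8}$, and a fixed mean number $\mu$ of hyperedges on each pair of nodes. Weak recovery from the hypergraph has a sharp threshold $\Lambda_H=1$. The expansion is governed by a smaller ratio $\Lambda_C\le\Lambda_H\,\mu/(e^\mu-1)$. A spectral method succeeds on it when $\Lambda_C>1$, and all polynomials of degree up to $c\log^2N$ fail when $\Lambda_C<1$. The nature of this loss depends on the hyperedge sizes. If they are bounded, no estimator based on the expansion succeeds when $\Lambda_C<1$. If they all exceed $C\log N$, the expansion determines the hypergraph with high probability, and recovery takes quasi-polynomial time whenever $\Lambda_H>1$. In that case clique expansion opens an arbitrarily large constant-factor gap between the statistical and low-degree thresholds, in a problem that had none.

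## 1. Introduction

Many datasets record group interactions only through the pairs involved. Even when the groups are known, they are often replaced by cliques so that graph algorithms can be applied. It is therefore natural to ask how much harder community detection becomes after this replacement.

Ruggeri, Lonardi and De Bacco [1] provide a convenient setting for the question. In their model, HySBM, the probability of a hyperedge is a sum of pairwise affinities. They extend the cavity analysis of Decelle *et al.* [2] to it, and they relate the resulting detectability criterion to the entropy of the clique expansion and to the overlap of hyperedges on pairs of nodes. Their analysis assumes a locally tree-like hypergraph, in which such overlaps are rare. It does not give a threshold for an observer who sees only the expansion.

When the sparse hypergraph itself is observed, much is now known. Fernandez, Stephan and Zhu [3] attain the non-uniform Kesten–Stigum bound conjectured in [4], and impossibility results for uniform models appear in [5, 6]. For projections, exact recovery from co-occurrence counts was studied in [7, 8]. Bresler, Guo, Polyanskiy and Yao [9, 10] showed that a random $d$-uniform hypergraph can be almost entirely read off its expansion up to average degree $N^{(d-1)/(d+1)}$, and not beyond. Non-uniform and noisy versions are treated in [11, 12]. In the range where reconstruction succeeds, a typical pair lies in no hyperedge.

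Once hyperedges overlap on a positive fraction of the pairs, the expansion is a dense random intersection graph. Nikoletseas, Raptopoulos and Spirakis [13] and Göbel, Ruff and Schiller [14] proved that polynomially large cliques of such graphs are identifiable. The latter also found a computational gap for recovering the cliques. This does not settle the detectability of communities, because an algorithm can find the communities without finding any hyperedge. Results for dense graphs with independent edges [15, 16] do not apply either, since triangle counts distinguish intersection graphs from them [17]. To our knowledge, no weak recovery threshold was available in this regime.

In this work we determine it for two equal groups, under the assumptions of Section 2. We find the exact threshold for low-degree polynomials of the expansion and attain it with one eigenvector. For bounded sizes we prove that no estimator does better. For sizes above a large multiple of $\log N$ we prove that quasi-polynomial algorithms do better, and reach the threshold of the full hypergraph. The main tool is a comparison that turns each low-degree statistic of the expansion into a statistic of an ordinary block model with vanishing side information. We follow the low-degree framework of [18–20]. A lower bound in this framework is evidence of hardness, and is not a proof against all polynomial-time algorithms.

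## 2. The hypergraph stochastic block model

Let $N$ be even, and let $\sigma$ be uniform among the vectors in $\{\pm1\}^N$ with zero sum. For a pair $g=\{i,j\}$ write $\sigma_g=\sigma_i\sigma_j$, and for a node set $e$ write $s_e=\sum_{g\subset e}\sigma_g$.

Hyperedge sizes range over a set $\mathcal D\subseteq\{2,\dots,D\}$. With affinities $\bar p(1+\lambda\sigma_g)$ and normalizations $\kappa_d$, HySBM gives a set $e$ of size $d\in\mathcal D$ the rate

$$
\nu_\sigma(e)=\frac{\bar p}{\kappa_d}\sum_{g\subset e}(1+\lambda\sigma_g)=w_d(1+\varepsilon_ds_e),\qquad w_d=\frac{\bar p\binom d2}{\kappa_d},\quad \varepsilon_d=\frac{\lambda}{\binom d2}.
$$

We also write $w_e,\varepsilon_e$ for $w_{|e|},\varepsilon_{|e|}$. Given $\sigma$, the hypergraph $H$ has independent multiplicities $A_e\sim\mathrm{Poisson}(\nu_\sigma(e))$. The model in [1] uses Bernoulli variables. Its law and that of $\{e:A_e>0\}$ are mutually contiguous when $\sum_e\nu_\sigma(e)^3=O(1)$, since each set contributes $O(\nu_\sigma(e)^3)$ to the $\chi^2$-divergence. Under the assumption below, this holds whenever all sizes are at least three.

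The *clique expansion* $G$ contains the pairs that lie in some hyperedge. We identify it with its adjacency matrix and let $Y_g=1-G_g$, with zero diagonal. Define

$$
\mu_d=w_d\binom{N-2}{d-2},\qquad \mu=\sum_d\mu_d,\qquad q=e^{-\mu},\qquad p=1-q .
$$

The *coverage* $\mu$ is the mean number of hyperedges on a pair at $\lambda=0$. Our two signal-to-noise ratios are

$$
\Lambda_H=N\sum_d\mu_d\varepsilon_d^2,\qquad \Lambda_C=\frac{N}{e^\mu-1}\Big(\sum_d\mu_d\varepsilon_d\Big)^2 .
$$

**Assumption (A).** The coverage $\mu\in(0,\infty)$ is fixed, $D\le N^{1/8}$, and $\max_{d\in\mathcal D}|\varepsilon_d|=O(N^{-1/2})$. Both ratios converge as $N\to\infty$, and we use the same symbols for their limits.

All other parameters may depend on $N$, and $\lambda$ may have either sign. For uniform hypergraphs, the condition on $\varepsilon_d$ just says that $\Lambda_H$ is bounded. Note that (A) gives $|\lambda|=O(N^{-1/4})$.

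An estimator is a vector $\hat\sigma$ with $|\hat\sigma|^2=N$, and its overlap is $\rho=\langle\hat\sigma,\sigma\rangle/N$. It achieves *weak recovery* if $\liminf\mathbb E\rho^2>0$. We call weak recovery *impossible* if $\mathbb E\rho^2\to0$ for every estimator. As in [19, 20], we measure the power of polynomials by

$$
\mathrm{Corr}_k=\sup_{\deg f\le k}\frac{\mathbb E[f(G)\,\sigma_1\sigma_2]}{\sqrt{\mathbb E f(G)^2}},
$$

where $f$ is a real polynomial in the entries of $G$.

## 3. Phase transition

### 3.1. Detectability bounds

Let $\Pi=I-\mathbf 1\mathbf 1^{\top}/N$. Let $W$ have zero diagonal and entries $W_g=\sum_{e\supset g}\varepsilon_eA_e$. Up to a scalar, $W$ is the weighted clique decomposition of [1, Section 4.4], which requires knowing the hyperedges. Set

$$
M_H=\frac{\Pi W\Pi}{\sqrt{\Lambda_H}},\qquad M_C=\mathrm{sgn}(\lambda)\,\frac{\Pi G\Pi}{\sqrt{Npq}} .
$$

We start with the baseline, in which the hypergraph is observed.

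**Theorem 1.** *Assume (A). If $\Lambda_H<1$, weak recovery from $H$ is impossible. If $\Lambda_H>1$, the top eigenvector of $M_H$ has $\mathbb E\rho^2\to1-1/\Lambda_H$.*

Our main result concerns the expansion.

**Theorem 2.** *Assume (A).*

1. *If $\Lambda_C>1$, the top eigenvector of $M_C$ has $\mathbb E\rho^2\to1-1/\Lambda_C$. Moreover, $\liminf\mathrm{Corr}_k\ge1-1/\Lambda_C$ for $k=\lceil C\log N\rceil$, where $C$ depends only on $\Lambda_C$.*
2. *If $\Lambda_C<1$, then $\mathrm{Corr}_k\to0$ for $k\le c\log^2N$, where $c>0$ depends only on $\mu$.*

The lower bounds are proved in Appendices A and B, and the upper bounds in Appendix C.

The form of $\Lambda_C$ has a simple explanation. The number of hyperedges on a pair is Poisson, and the expansion records only whether it vanishes. This lowers the Fisher information about its mean from $1/\mu$ to $1/(e^\mu-1)$. The difficulty is to show that the dependence between pairs cannot be used to regain the difference. Theorem 4 below shows that sometimes it can.

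### 3.2. Comparison with an ordinary block model

Put $\mu_d'=w_d\binom{N-4}{d-2}$ and $\theta=\sum_d\mu_d'\varepsilon_d$, so that $N\theta^2/(e^\mu-1)\to\Lambda_C$. Given $\sigma$, consider independent observations

$$
Y'_g\sim\mathrm{Bernoulli}(e^{-\mu-\theta\sigma_g}),\qquad Z_g\sim\mathcal N(\eta\sigma_g,1),\qquad \eta=N^{-5/8}.
$$

This is a graph block model, together with side information whose signal-to-noise ratio $N\eta^2$ vanishes.

**Proposition 1.** *Assume (A) and $k\le c\log^2N$. For each polynomial $f(G)$ of degree at most $k$ there is a function $\tilde f(Y',Z)$ such that, for every balanced $\sigma$,*

$$
\mathbb E_\sigma\tilde f=\mathbb E_\sigma f,\qquad \mathbb E_\sigma\tilde f^2\le(1+o(1))\,\mathbb E_\sigma f^2 .
$$

*The error is uniform in $f$ and $\sigma$.*

An impossibility result for the graph model thus becomes a low-degree lower bound for the expansion. The proof, in Appendix B, uses no orthogonal basis for the law of $G$.

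### 3.3. The impact of hyperedge sizes

Since $\Lambda_C\le\Lambda_H$, it remains to understand the window $\Lambda_C<1<\Lambda_H$. For small hyperedges, the missing information has been destroyed.

**Theorem 3.** *Assume (A) with $D$ bounded. If $\Lambda_C<1$, weak recovery from $G$ is impossible.*

For large hyperedges, it is all still present.

**Theorem 4.** *Assume (A), and suppose that all sizes are at least $C\log N$, where $C$ is a large constant depending on $\mu$. Then an algorithm running in time $N^{O(\log N)}$ recovers $H$ from $G$ with probability $1-o(1)$.*

Proofs are in Appendices D and E. Theorem 4 is a counterpart, for logarithmic and mixed sizes, of the identifiability results in [13, 14]. Combining Theorems 1, 2 and 4 gives the gap.

**Corollary 1.** *Under the assumptions of Theorem 4, let $\Lambda_C<1<\Lambda_H$. Weak recovery is possible from $H$ in polynomial time, and from $G$ in time $N^{O(\log N)}$. Nevertheless, every polynomial in $G$ of degree at most $c\log^2N$ has vanishing correlation with $\sigma_1\sigma_2$.*

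Away from the critical points, the thresholds under (A) are as follows.

| Observation and sizes | Statistical threshold | Attained in polynomial time | Low-degree threshold in $G$ |
|---|---|---|---|
| $H$, all sizes | $\Lambda_H=1$ | $\Lambda_H=1$ | not applicable |
| $G$, bounded sizes | $\Lambda_C=1$ | $\Lambda_C=1$ | $\Lambda_C=1$ |
| $G$, sizes at least $C\log N$ | $\Lambda_H=1$ | $\Lambda_C=1$ | $\Lambda_C=1$ |

### 3.4. Higher-order information

Let $b=\binom d2$, where $d$ is the size of a typical hyperedge, drawn with probability proportional to $\mu_d/\binom d2$. The definitions give

$$
\frac{\Lambda_H}{\Lambda_C}=\frac{e^\mu-1}{\mu}\cdot\mathbb E[b]\,\mathbb E[b^{-1}] .
$$

The first factor is the cost of forgetting how many hyperedges cover a pair. The second is the cost of forgetting their sizes, and equals one exactly for uniform hypergraphs.

Take, for example, $d=\lfloor\log^2N\rfloor$, $\mu=5$ and $\Lambda_H=29$. Then $\Lambda_C<1$. Thus $G$ determines the hypergraph and permits $\mathbb E\rho^2\to28/29$, while its low-degree polynomials have vanishing correlation. Increasing $\mu$ makes the ratio as large as we wish. For the normalization $\kappa_d=\binom{N-2}{d-2}\binom d2$ used in [1], with $D=50$, the second factor alone is about $14.8$.

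For uniform hypergraphs, $\Lambda_H=1$ is asymptotically the stability criterion of [1, Section 4.1], which Theorem 1 therefore confirms far outside the tree-like regime. For mixed sizes the two differ, and $\Lambda_H$ agrees with [3, 4]. The difference matters even in the sparse setting $\bar p=c_0/N$, with $D$ fixed and the normalization above. There $\Lambda_H=c_0\lambda^2\sum_{d\le D}\binom d2^{-2}<1.16\,c_0\lambda^2$, and the second moment bound of Appendix A still applies. The quantity in the criterion of [1] grows like $c_0\lambda^2\log^2D$, so it overestimates the gain from large hyperedges.

## 4. Conclusion

For two equal groups at constant coverage, clique expansion reduces the signal-to-noise ratio available to low-degree polynomials by an explicit factor. With bounded hyperedges, no method can recover this loss. With hyperedges larger than $C\log N$, quasi-polynomial time recovers all of it.

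We do not determine the statistical threshold of $G$ when the sizes diverge more slowly than $\log N$, nor the behavior at the critical points. The exponent $1/8$ has not been optimized. It would also be interesting to derive the hardness in Corollary 1 from the planted clique hypothesis.

## Appendix A. Preliminaries and the second moment bound

### A.1. Pair counts and local independence

Let $B_d(g,g')$ be $w_d$ times the number of $d$-sets containing $g\cup g'$. Pascal's rule gives

$$
B_d(g,g')=\mu_d'\,\mathbb 1[g=g']+a_d|g\cap g'|+a_d',\qquad a_d=w_d\tbinom{N-4}{d-3},\quad a_d'=w_d\tbinom{N-4}{d-4}. \tag{A.1}
$$

Here $\mu_d-\mu_d'$ and $a_d$ are $O(\mu_dD/N)$, and $a_d'=O(\mu_dD^2/N^2)$. All three terms are positive semidefinite, so $B_d\succeq\mu_d'I$.

Balance gives $\sum_{g\ni i}\sigma_g=-1$ and $\sum_g\sigma_g=-N/2$. Hence

$$
\sum_{g'}B_d(g,g')\sigma_{g'}=\mu_d'\sigma_g-\gamma_d,\qquad \gamma_d=2a_d+\tfrac N2a_d'=O(\mu_dD^2/N). \tag{A.2}
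$$

In particular, $\sum_{e\supset g}\nu_\sigma(e)=\bar\mu+\theta\sigma_g$, where $\bar\mu=\mu+o(N^{-1/2})$. For a set $S$ of $v\ge2$ nodes,

$$
\sum_{e\supseteq S}\nu_\sigma(e)\le2\mu(D/N)^{v-2}. \tag{A.3}
$$

Call a hyperedge *heavy* for a node set $T$ if it has at least three nodes in $T$. The other hyperedges cover the pairs of $T$ independently, and independently of the heavy ones. For bounded $|T|$, (A.3) shows that a heavy hyperedge occurs with probability $O(D/N)$. The law of $G$ on $T$ is then within $O(D/N)$ of a product law. We call this *local independence*. Applied to four distinct nodes, it gives

$$
\mathbb E_\sigma\|Y-\mathbb E_\sigma Y\|^4\le\mathbb E_\sigma\operatorname{tr}(Y-\mathbb E_\sigma Y)^4=O(N^3D). \tag{A.4}
$$

### A.2. From second moments to impossibility

The next lemma is a quantitative form of a standard argument; see [21]. Write $\rho_{\sigma\tau}=\langle\sigma,\tau\rangle/N$.

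**Lemma 1.** *Let an observation have density $L_\sigma$ with respect to a law $Q$. Suppose that, uniformly in balanced $\sigma,\tau$,*

$$
\mathbb E_QL_\sigma L_\tau\le\exp\big(\Lambda N\rho_{\sigma\tau}^2/2+o(N)\big)
$$

*for some $\Lambda<1$. Then for each $\delta>0$, every estimator satisfies $\mathbb P(|\rho|\ge\delta)\le\exp(-(1-\Lambda)\delta^4N/8+o(N))$.*

*Proof.* Include any randomness of the estimator in the observation. Given the observation, let $m(\sigma)$ be the prior probability of $\sigma$ times $L_\sigma\mathbb 1[|\rho_{\hat\sigma\sigma}|\ge\delta]$, and let $|m|$ be its total mass. Testing against $\hat\sigma\hat\sigma^\top/N$ gives

$$
\sum_{\sigma,\tau}m(\sigma)m(\tau)\rho_{\sigma\tau}^2=\Big\|\sum_\sigma m(\sigma)\frac{\sigma\sigma^\top}N\Big\|_F^2\ge\delta^4|m|^2 .
$$

So the pairs with $\rho_{\sigma\tau}^2\ge\delta^4/2$ carry mass at least $\delta^4|m|^2/2$. Therefore

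$$
\mathbb P(|\rho|\ge\delta)^2\le\mathbb E_Q|m|^2\le\frac2{\delta^4}\,\mathbb E_{\sigma,\tau}\Big[\mathbb 1[\rho_{\sigma\tau}^2\ge\delta^4/2]\,e^{\Lambda N\rho_{\sigma\tau}^2/2+o(N)}\Big].
$$

Independent signs are balanced with probability at least $1/(N+1)$. By Hoeffding's inequality, each of the at most $N+1$ values $r$ of $\rho_{\sigma\tau}$ has probability at most $(N+1)e^{-Nr^2/2}$. Summing proves the claim. ∎

For the hypergraph, let $Q$ be the model at $\lambda=0$. By (A.2) and $\sum_g\sigma_g\tau_g=(N^2\rho_{\sigma\tau}^2-N)/2$,

$$
\log\mathbb E_QL_\sigma L_\tau=\sum_ew_e\varepsilon_e^2s_e(\sigma)s_e(\tau)\le\tfrac12\Lambda_HN\rho_{\sigma\tau}^2+o(N).
$$

This proves the first statement of Theorem 1.

## Appendix B. The low-degree lower bound

### B.1. Kernels

Let $\mathcal S$ be the set of graphs on $[N]$ with at most $k$ edges. The monomials $Y^\alpha=\prod_{g\in\alpha}Y_g$, $\alpha\in\mathcal S$, span the polynomials of degree at most $k$. A *kernel* is a symmetric matrix indexed by $\mathcal S$. In this appendix, products, powers and exponentials of kernels are entrywise, and $\preceq$ is the positive semidefinite order.

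We use two consequences of the Schur product theorem. First, $0\preceq A\preceq B$ implies $e^A\preceq e^B$. Second, $\pm A\preceq R$ and $\pm A'\preceq R'$ imply $\pm AA'\preceq RR'$, as one sees by expanding $(R\pm A)(R'\pm A')$.

Put $x^\beta(\alpha)=\mathbb 1[\beta\subseteq\alpha]$, $U(\alpha,\alpha')=|\alpha\cap\alpha'|$ and $J=e^\mu-1$. Our reference kernel is

$$
\Gamma=e^{\mu U}=\sum_\delta J^{|\delta|}\,x^\delta\otimes x^\delta .
$$

For $R\succeq0$, let $\|R\|_*$ be the least $t$ with $R\Gamma\preceq t\Gamma$. This quantity is monotone, subadditive and submultiplicative. Expanding the exponential gives

$$
\pm A\preceq R\quad\Longrightarrow\quad\pm\big(e^{\mu U+A}-\Gamma\big)\preceq\big(e^{\|R\|_*}-1\big)\Gamma. \tag{B.1}
$$

Since $x^\beta x^\delta=x^{\beta\cup\delta}$, which vanishes on $\mathcal S$ when $|\beta\cup\delta|>k$, nonnegative weights $\omega_\beta$ satisfy

$$
\Big\|\sum_\beta\omega_\beta\,x^\beta\otimes x^\beta\Big\|_*\le\max_{\delta\in\mathcal S}\sum_{\beta\subseteq\delta}\omega_\beta(1+1/J)^{|\beta|}. \tag{B.2}
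$$

In particular, $\|U\|_*=O(k)$.

### B.2. Regression on pairs

Let $h_e(\alpha)$ indicate that some edge of $\alpha$ lies inside $e$. Poisson void probabilities give

$$
m_\sigma(\alpha):=\mathbb E_\sigma Y^\alpha=e^{-\sum_e\nu_\sigma(e)h_e(\alpha)},\qquad \mathbb E_\sigma Y^\alpha Y^{\alpha'}=m_\sigma(\alpha)m_\sigma(\alpha')\,e^{F_\sigma(\alpha,\alpha')}, \tag{B.3}
$$

where $F_\sigma=\sum_e\nu_\sigma(e)\,h_e\otimes h_e$.

For a function $h$ on $d$-sets, let $\mathcal R_dh=B_d^{-1}\big(\sum_{e\supset g}w_dh_e\big)_g$. These are its least-squares coefficients on the functions $e\mapsto\mathbb 1[g\subset e]$. Bessel's inequality and (A.2) give

$$
\sum_{|e|=d}w_dh_e^2\ge\mu_d'|\mathcal R_dh|^2,\qquad \sum_{|e|=d}w_ds_eh_e=\sum_g(\mu_d'\sigma_g-\gamma_d)(\mathcal R_dh)_g. \tag{B.4}
$$

Let $x(\alpha)$ be the edge indicator vector of $\alpha$, and let $V(\beta)$ be the set of endpoints of $\beta$. By inclusion–exclusion, $\mathcal R_dh(\alpha)=x(\alpha)+r_d(\alpha)$, where

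$$
r_d(\alpha)=\sum_{\beta\subseteq\alpha,\ |\beta|\ge2}(-1)^{|\beta|-1}\,\mathcal R_d\,\mathbb 1[V(\beta)\subseteq\cdot\,].
$$

Define $R_d(\alpha,\alpha')=\langle r_d(\alpha),r_d(\alpha')\rangle$. The following estimate is proved in B.4.

**Lemma 2.** *If $(3/2+1/J)\sqrt k\le\frac1{15}\log N$, then $\|R_d\|_*\le N^{-1/2}$ for all $d\in\mathcal D$ and all large $N$.*

This condition fixes the constant $c$.

### B.3. Proof of Proposition 1 and Theorem 2(2)

We first bound the second moments of $G$ from below. Let $U_d$ be the Gram kernel of $x+r_d$. Since $\nu_\sigma(e)\ge(1-|\lambda|)w_e$, applying (B.4) to linear combinations of the $h(\alpha)$ yields

$$
F_\sigma\succeq F_0:=(1-|\lambda|)\sum_d\mu_d'U_d\succeq0 .
$$

Young's inequality gives $\pm(U_d-U)\preceq N^{-1/4}U+2N^{1/4}R_d$. Hence

$$
\pm(F_0-\mu U)\preceq O(N^{-1/4})\,U+2N^{1/4}\sum_d\mu_dR_d .
$$

The right-hand side has $\|\cdot\|_*=o(1)$. By (B.1),

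$$
e^{F_\sigma}\succeq e^{F_0}\succeq(1-o(1))\,\Gamma. \tag{B.5}
$$

Next we match the means. Put $y=\sum_d\varepsilon_d\mu_d'r_d$. The second identity in (B.4) gives

$$
m_\sigma(\alpha)=m(\alpha)\exp\Big(-\sum_g\sigma_g\big(\theta x_g(\alpha)+y_g(\alpha)\big)\Big),
$$

where $m(\alpha)$ does not depend on $\sigma$. Define

$$
\Phi_\alpha=m(\alpha)\,e^{\mu|\alpha|}\,Y'^{\,\alpha}\exp\Big(-\frac{\langle Z,y(\alpha)\rangle}{\eta}-\frac{|y(\alpha)|^2}{2\eta^2}\Big).
$$

Then $\mathbb E_\sigma\Phi_\alpha=m_\sigma(\alpha)$, and

$$
\mathbb E_\sigma\Phi_\alpha\Phi_{\alpha'}=m_\sigma(\alpha)m_\sigma(\alpha')\exp\Big(\mu U(\alpha,\alpha')+\theta\sum_{g\in\alpha\cap\alpha'}\sigma_g+\frac{\langle y(\alpha),y(\alpha')\rangle}{\eta^2}\Big).
$$

The middle term lies between $\pm|\theta|U$. By Cauchy–Schwarz and Lemma 2, the Gram kernel of $y$ has $\|\cdot\|_*=O(N^{-3/2})$, whereas $\eta^{-2}=N^{5/4}$. So (B.1) bounds the exponential by $(1+o(1))\Gamma$.

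Given $f=\sum_\alpha f(\alpha)Y^\alpha$, set $\tilde f=\sum_\alpha f(\alpha)\Phi_\alpha$. Comparison with (B.3) and (B.5) proves Proposition 1.

For Theorem 2(2), take as null law for $(Y',Z)$ independent $\mathrm{Bernoulli}(q_0)$ and standard normal variables, with $q_0=q\cosh\theta$. Then

$$
\mathbb E_QL_\sigma L_\tau=\prod_g\Big(1+\frac{q^2\sinh^2\theta}{q_0(1-q_0)}\sigma_g\tau_g\Big)e^{\eta^2\sigma_g\tau_g}\le e^{(\Lambda_C+o(1))N\rho_{\sigma\tau}^2/2}.
$$

Apply Lemma 1 to a sample from the posterior, and put $\psi=\mathbb E[\sigma_1\sigma_2\mid Y',Z]$. By exchangeability, that estimator has $\mathbb E\rho^2=1/N+(1-1/N)\mathbb E\psi^2$. Thus $\mathbb E\psi^2\to0$ when $\Lambda_C<1$. Finally,

$$
\mathbb E[f\sigma_1\sigma_2]=\mathbb E[\tilde f\psi]\le(1+o(1))\sqrt{\mathbb Ef^2\;\mathbb E\psi^2}. \qquad\blacksquare
$$

### B.4. Proof of Lemma 2

Let $T_v$ be the inclusion matrix of $v$-sets in $d$-sets. The matrices $T_v^\top T_v$, $v\le d$, share the eigenspaces $\mathcal E_0,\dots,\mathcal E_d$ of the Johnson scheme. The eigenvalue on $\mathcal E_j$ is $\vartheta_{v,j}=\binom{d-j}{v-j}\binom{N-v-j}{d-v}$ for $j\le v$, and zero otherwise [22, Chapter 6].

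Let $3\le v\le d$ and $h=T_v^\top z$, and let $h^{(j)}$ be the component of $h$ in $\mathcal E_j$. Then

$$
|\mathcal R_dh|^2=\sum_{j\le2}\frac{|h^{(j)}|^2}{\vartheta_{2,j}},\qquad |z|^2\ge\sum_{j\le2}\frac{|h^{(j)}|^2}{\vartheta_{v,j}} .
$$

Since $\vartheta_{v,j}/\vartheta_{2,j}\le(2D^2/N)^{v-2}$ for $j\le2$, we obtain $|\mathcal R_dh|^2\le(2D^2/N)^{v-2}|z|^2$. Sets with $v>d$ contribute nothing.

For a vector $f$ indexed by $\mathcal S$, put $f_\beta=\sum_\alpha f(\alpha)x^\beta(\alpha)$ and $z_S=\sum_{V(\beta)=S}(-1)^{|\beta|-1}f_\beta$. Cauchy–Schwarz over $v$, with weights $2^{-(v-2)}$, gives

$$
f^\top R_df\le\sum_{v\ge3}(4D^2/N)^{v-2}\sum_{|S|=v}z_S^2 .
$$

With $t_v=\sqrt k/v$, a second application gives

$$
z_S^2\le e^{t_vv^2/2}\sum_{V(\beta)=S}t_v^{-|\beta|}f_\beta^2 .
$$

This bounds $R_d$ by a kernel of the form (B.2). For $\delta\in\mathcal S$ we have $\sum_{\beta\subseteq\delta}((1+1/J)/t_v)^{|\beta|}\le e^{(1+1/J)k/t_v}$. Hence

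$$
\|R_d\|_*\le\sum_{v\ge3}(4D^2/N)^{v-2}e^{(3/2+1/J)v\sqrt k}\le\sum_{v\ge3}(4N^{-3/4})^{v-2}N^{v/15}\le N^{-1/2}. \qquad\blacksquare
$$

## Appendix C. The spectral method

Fix $\sigma$ and put $u=\sigma/\sqrt N$. Let $(M,\Lambda)$ be $(M_H,\Lambda_H)$ or $(M_C,\Lambda_C)$, with $\Lambda>1$. Write $\ell(\cdot)$ for the largest eigenvalue.

Adding a hyperedge $e$ changes $M$ by

$$
\Delta_e=\sum_{g\subset e}\Delta_{e,g},\qquad \Delta_{e,g}=N^{-1/2}\,\omega_e\,y_g\,\Pi E_g\Pi .
$$

Here $E_g$ is the adjacency matrix of the single edge $g$, and $\omega_e=O(1)$ depends only on $|e|$. We have $y_g=1$ for $M_H$ and $y_g=Y_g$ for $M_C$.

Define $M^s$, for $s\in[0,1]$, as follows. Hyperedges have intensity $s\nu_\sigma(e)$. In addition, for each $g\subset e$, fragments $(e,g)$ have intensity $(1-s)\nu_\sigma(e)$ and act as $e$ would, but on the entry $g$ only. Then $M^1=M$. At $s=0$ the entries of $W$ or $G$ are independent, with unchanged marginals. The bound (A.4) holds for all $s$, by the same proof.

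**Lemma 3.** *For fixed real $\tau$ and either sign, $\mathbb E\,\ell(\pm M+\tau uu^\top)=\mathbb E\,\ell(\pm M^0+\tau uu^\top)+o(1)$.*

### C.1. Eigenvector overlaps

By (A.2), $M^0=\Pi(V+\sqrt\Lambda\,uu^\top)\Pi$, up to an error of expected norm $o(1)$. Here $V$ is symmetric, with independent centered entries, off-diagonal variance $1/N$, and $\sqrt NV_{ij}$ uniformly subexponential.

We use the following facts about such matrices [23]. First, $\|V\|\to2$. Second, for fixed $x>1$, $z=x+1/x$ and deterministic unit vectors $u,u'$,

$$
\ell(V+xuu^\top)\to z,\qquad \langle u',(z-V)^{-1}u\rangle-\langle u',u\rangle/x\to0 .
$$

These limits hold in probability, and $\mathbb E\|V\|^2=O(1)$.

The vector $(z-V)^{-1}u$ is therefore an approximate eigenvector of $V+xuu^\top$ with eigenvalue $z$, asymptotically orthogonal to $\mathbf 1$. So inserting $\Pi$ does not change the limit of $\ell$. Lemma 3 now gives, with $\varphi(x)=x+1/x$ and $\tau$ near zero,

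$$
\mathbb E\,\ell(M+\tau uu^\top)\to\varphi(\sqrt\Lambda+\tau),\qquad \limsup\mathbb E\,\ell\big(\pm(M-\sqrt\Lambda\,uu^\top)\big)\le2. \tag{C.1}
$$

A top unit eigenvector $v$ of $M$ satisfies $\ell(M+\tau uu^\top)\ge\ell(M)+\tau\langle v,u\rangle^2$. Take expectations and let $\tau\to0$ from both sides, as in [24]. This yields $\mathbb E\langle v,u\rangle^2\to\varphi'(\sqrt\Lambda)=1-1/\Lambda$, proving the eigenvector statements in Theorems 1 and 2.

### C.2. A polynomial of logarithmic degree

Let $M=M_C$. We use the following inequality of Bachmann and Peccati [25]. If a functional $F$ of the Poisson process always satisfies

$$
\sum_e\nu_\sigma(e)\big(F(H)-F(H+e)\big)_+^2+\sum_{e\in H}\big(F(H)-F(H-e)\big)_+^2\le v_0,
$$

then $\mathbb P(F\ge\mathbb EF+r)\le e^{-r^2/(2v_0)}$.

Take $F=\ell(\pm M+\tau uu^\top)$, and let $v$ be $\Pi$ applied to a top unit eigenvector. Suppose that adding or removing $e$ changes the pairs in a set $\beta_e$. The squared decrease of $F$ is then at most $O(D^2/N)\sum_{\{i,j\}\in\beta_e}v_i^2v_j^2$. For additions, each pair has total intensity at most $2\mu$. For removals, the sets $\beta_e$ are disjoint. Hence $v_0=O(D^2/N)$.

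Put $\bar\ell=\mathbb E\,\ell(M)$, whose limit exceeds $2$. The tail bound gives $\mathbb E|\ell(M)-\bar\ell|=O(D/\sqrt N)$. By interlacing, all other eigenvalues of $M$ are at most $\|M-\sqrt\Lambda\,uu^\top\|$ in absolute value. Take $m$ even and equal to a large multiple of $\log N$, up to rounding. Then (C.1) and the tail bound give

$$
\mathbb E\operatorname{tr}M^{2m}\le(1+o(1))\bar\ell^{\,2m}+N(2+o(1))^{2m}=(1+o(1))\bar\ell^{\,2m},
$$

$$
\mathbb E\,u^\top M^mu\ge(1-1/\Lambda-o(1))\,\bar\ell^{\,m}.
$$

The polynomial $f=(M^m)_{12}$ has degree at most $m$. By exchangeability,

$$
\mathbb E[f\sigma_1\sigma_2]=\frac{\mathbb E[N\,u^\top M^mu-\operatorname{tr}M^m]}{N(N-1)},\qquad \mathbb Ef^2\le\frac{\mathbb E\operatorname{tr}M^{2m}}{N(N-1)} .
$$

Since $\operatorname{tr}M^m\le(N\operatorname{tr}M^{2m})^{1/2}$, the trace in the first numerator is negligible. This completes Theorem 2(1). ∎

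### C.3. Proof of Lemma 3

Let $\beta=\log^2N$ and $\Phi(X)=\beta^{-1}\log\operatorname{tr}e^{\beta X}$, so that $|\Phi-\ell|\le1/\log N$. Put $\Sigma=e^{\beta X}/\operatorname{tr}e^{\beta X}$. For $n\ge2$ and $t$ in the simplex,

$$
\big|\operatorname{tr}[\Sigma^{t_1}\Delta\cdots\Sigma^{t_n}\Delta]\big|\le\|\Delta\|^{n-2}\operatorname{tr}\Sigma\Delta^2 .
$$

This is a trace inequality of the type used in [26]. To prove it, take the supremum of the left side over imaginary shifts of $t$. By the three-lines theorem this supremum is log-convex in $t$, so it is largest at a vertex. There the bound follows from Cauchy–Schwarz.

Inserting this bound in the Dyson series gives, for $\beta\|\Delta\|\le1/4$,

$$
\Phi(X+\Delta)-\Phi(X)=\operatorname{tr}\Sigma\Delta+\tfrac\beta2\mathcal Q(\Delta)+O\big(\beta^2\|\Delta\|\operatorname{tr}\Sigma\Delta^2\big), \tag{C.2}
$$

where $\mathcal Q(\Delta)=\int_0^1\operatorname{tr}[\Sigma^t\Delta\Sigma^{1-t}\Delta]\,dt-(\operatorname{tr}\Sigma\Delta)^2$. This quadratic form satisfies $|\mathcal Q(\Delta)|\le\operatorname{tr}\Sigma\Delta^2$.

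Take $X=M^s+\tau uu^\top$; the other sign is identical. Differentiating the Poisson law gives

$$
\frac{d}{ds}\mathbb E\Phi(X)=\sum_e\nu_\sigma(e)\,\mathbb E\Big[\Phi(X+\Delta_e)-\Phi(X)-\sum_{g\subset e}\big(\Phi(X+\Delta_{e,g})-\Phi(X)\big)\Big].
$$

The linear terms of (C.2) cancel. We have $\|\Delta_e\|=O(D/\sqrt N)$ and $\Delta_e^2\preceq O(|e|^2/N)\,\Pi I_e\Pi$, where $I_e$ is the coordinate projection on $e$. It follows that

$$
\Big\|\sum_ew_e\Delta_e^2\Big\|=O(D),\qquad\Big\|\sum_ew_e\sum_{g\subset e}\Delta_{e,g}^2\Big\|=O(1).
$$

So the remainders contribute $O(\beta^2D^2/\sqrt N)$. Replacing $\nu_\sigma(e)$ by $w_e$ in the quadratic terms costs $O(\beta|\lambda|D)$. Both errors are $o(1)$.

For a fixed size $d$, write $\Delta_g$ for $\Delta_{e,g}$, and set $S_i=\sum_{g\ni i}\Delta_g$ and $S=\sum_g\Delta_g$. By (A.1), the remaining quadratic terms are $\beta/2$ times

$$
(\mu_d'-\mu_d)\sum_g\mathcal Q(\Delta_g)+a_d\sum_i\mathcal Q(S_i)+a_d'\mathcal Q(S). \tag{C.3}
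$$

Let $\xi=\|\Pi y\|$, where $y$ is the matrix $(y_g)$ with zero diagonal. Then $\|S\|^2=O(\xi^2/N)$. The matrix $S_i$ is $O(N^{-1/2})$ times $ab^\top+ba^\top$, where $a$ and $b$ are the $i$th columns of $\Pi$ and $\Pi y$. Since

$$
(ab^\top+ba^\top)^2\preceq2|b|^2aa^\top+2|a|^2bb^\top,
$$

we also have $\|\sum_iS_i^2\|=O(\xi^2/N)$. Thus (C.3), summed over $d$, is $O(D/N+D\xi^2/N^2)$.

For $M_H$ we have $\xi=1$. For $M_C$, the bound (A.4) and $\|\Pi\,\mathbb EY\|=O(\sqrt N)$ give $\mathbb E\xi^2=O(N^{3/2}D^{1/2})$. The derivative is therefore $o(1)$, uniformly in $s$. ∎

## Appendix D. Bounded sizes: proof of Theorem 3

We grow the hypergraph in time and modify its arrival rates without changing the law of the expansion. After the modification, almost all the signal sits on pairs that are not yet covered. A second moment bound then applies even if the entire history is revealed.

Fix $\sigma$; all estimates are uniform in it. Put

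$$
q_t=e^{-\mu t},\quad p_t=1-q_t,\quad\phi(t)=\frac{\mu e^{\mu t}}{e^\mu-1},\quad\bar\varepsilon=\frac1\mu\sum_d\mu_d\varepsilon_d .
$$

Then $\int_0^1\phi=1$ and $\int_0^1\phi^2q_t\,dt=\mu/(e^\mu-1)$.

Let $e$ arrive at rate $\nu_t(e)=w_e(1+\phi(t)\varepsilon_es_e)$. Let $P_t$ be the law of the expansion at time $t$, with expectation $\mathbb E_t$. Then $P_1$ is the law of $G$. Write $K_e$ for the set of pairs in $e$, and define

$$
\nabla_ef(G)=f(G\cup K_e)-f(G),\qquad n_e(G)=\sum_{g\subset e}\sigma_gY_g .
$$

Likewise, $\nabla_g$ denotes the increment from adding the single pair $g$.

**Lemma 4.** *Fix $t_0>0$. There are functions $\zeta_e(t,G)$, $t\in[t_0,1]$, bounded by $C(t_0)N^{-1/2}$, such that for every $f$,*

$$
\sum_ew_e\,\mathbb E_t[\varepsilon_es_e\nabla_ef]=\sum_ew_e\,\mathbb E_t[(\bar\varepsilon n_e+\zeta_e)\nabla_ef], \tag{D.1}
$$

*and $\int_{t_0}^1\sum_ew_e\mathbb E_t\zeta_e^2\,dt=o(N)$.*

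### D.1. Proof of the theorem

For $t<t_0$ set $\zeta_e=\varepsilon_es_e-\bar\varepsilon n_e$, so that (D.1) holds at all times. Let $\chi_t$ indicate that $\|Y-q_t\mathbf 1\mathbf 1^\top\|\le N^{9/10}$. By the proof of (A.4), $\mathbb E_t\chi_t\to1$ uniformly in $t$. Consider three laws on arrival histories, with rates

$$
\mathbb P'_\sigma:\ w_e\big(1+\phi(\bar\varepsilon n_e+\zeta_e)\big),\qquad\tilde{\mathbb P}_\sigma:\ w_e\big(1+\phi\,\bar\varepsilon n_e\chi_t\big),\qquad\mathbb Q:\ w_e .
$$

For large $N$, all rates lie in $[w_e/2,2w_e]$.

By (D.1), $P_t$ solves the forward equation of the expansion under $\mathbb P'_\sigma$. The solution is unique, so that expansion has law $P_t$. The relative entropy formula for counting processes then gives

$$
\mathrm{KL}(\mathbb P'_\sigma\|\tilde{\mathbb P}_\sigma)\le C\int_0^1\sum_ew_e\,\mathbb E_t\big(\zeta_e+\bar\varepsilon n_e(1-\chi_t)\big)^2dt\le C't_0N+o(N), \tag{D.2}
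$$

with $C'$ independent of $t_0$.

Let $L_\sigma=d\tilde{\mathbb P}_\sigma/d\mathbb Q$. The product $L_\sigma L_\tau$ is a likelihood ratio of mean one, multiplied by

$$
\exp\int_0^1\phi^2\bar\varepsilon^2\chi_t\sum_ew_e\,n_e(\sigma)n_e(\tau)\,dt .
$$

By (A.1), the inner sum equals

$$
\sum_d\Big[\mu_d'\sum_gY_g\sigma_g\tau_g+a_d\sum_i\sigma_i\tau_i(Y\sigma)_i(Y\tau)_i+\frac{a_d'}4(\sigma^\top Y\sigma)(\tau^\top Y\tau)\Big].
$$

When $\chi_t=1$, balance shows that this is $\mu q_tN^2\rho_{\sigma\tau}^2/2+O(N^{19/10})$. Hence $\mathbb E_{\mathbb Q}L_\sigma L_\tau\le\exp(\Lambda_CN\rho_{\sigma\tau}^2/2+o(N))$.

Suppose $\Lambda_C<1$, and fix an estimator based on the final expansion. By Lemma 1, the event $|\rho|\ge\delta$ has probability at most $e^{-c'N}$ under $\tilde{\mathbb P}$, with $c'>0$ independent of $t_0$. By (D.2) and data processing, its probability under $\mathbb P'$ is at most

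$$
\frac{C't_0N+o(N)+\log2}{c'N}.
$$

This is its probability in the original model. Letting $N\to\infty$ and then $t_0\to0$ proves the theorem. ∎

### D.2. The pairs inside a typical set are unpredictable

For a set $e$, split $G$ into $x=G\cap K_e$ and $G^e=G\setminus K_e$. Let $\pi$ be the product $\mathrm{Bernoulli}(p_t)$ law on $\{0,1\}^{K_e}$. Let $\delta_e(t)$ be the $\ell^1$ distance between the law of $(x,G^e)$ and the product of $\pi$ with the law of $G^e$. We claim that

$$
\int_{t_0}^1\sum_ew_e\,\delta_e(t)\,dt=o(N^2). \tag{D.3}
$$

The proof follows the area arguments of coding theory [27]. The entropy $\mathcal H(t)$ of $P_t$ satisfies $\mathcal H'(t)=-\sum_e\nu_t(e)\mathbb E_t\nabla_e\log P_t$ for $t>0$. Factoring $P_t(G)=P_t(x)P_t(G^e\mid x)$ gives

$$
-\mathbb E_t\nabla_e\log P_t=\sum_xP_t(x)\log\frac{P_t(x)}{P_t(\mathbf 1)}+\mathcal I_e(t),
$$

$$
\mathcal I_e(t)=\sum_xP_t(x)\,\mathrm{KL}\big(P_t(\cdot\mid x)\,\|\,P_t(\cdot\mid\mathbf 1)\big)\ge0 .
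$$

Fix $t_1\in(0,t_0)$. By local independence, the first sum is $\binom{|e|}2q_t\log(q_t/p_t)+o(1)$, uniformly for $t\ge t_1$. Let $h_2$ be the binary entropy, so that $\frac d{dt}h_2(p_t)=\mu q_t\log(q_t/p_t)$. Then

$$
\mathcal H'(t)=\binom N2\Big(\frac d{dt}h_2(p_t)+o(1)\Big)+\sum_e\nu_t(e)\mathcal I_e(t).
$$

Subadditivity gives $\mathcal H(1)\le\binom N2(h_2(p_1)+o(1))$, and $\mathcal H(t_1)\ge0$. Hence

$$
\int_{t_0}^1\sum_e\nu_t(e)\mathcal I_e(t)\,dt\le\binom N2\big(h_2(p_{t_1})+o(1)\big).
$$

Since $t_1$ is arbitrary, the integral is $o(N^2)$. Pinsker's inequality and local independence give $\delta_e\le2\sqrt{2\mathcal I_e}+o(1)$. As $\sum_ew_e=O(N^2)$, Cauchy–Schwarz proves (D.3).

### D.3. Proof of Lemma 4

We route each hyperedge arrival through additions of single pairs, as in path comparisons of Markov chains [28]. Constants may now depend on $t_0$.

*Routing under the product law.* Starting from $x\sim\pi$, add the missing pairs of $K_e$ in uniformly random order. Telescoping and symmetry give, for $g'\subset e$,

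$$
\mathbb E_\pi[x_{g'}\nabla_ef]=\sum_{g\ne g'}\mathbb E_\pi[c_e(x)\,x_{g'}\nabla_gf].
$$

The coefficient $c_e(x)$ is bounded and depends only on $t$, $|e|$ and $|x|$. Adding $g'$ first gives

$$
\mathbb E_\pi[(1-x_{g'})\nabla_ef]=\mathbb E_\pi\nabla_{g'}f+\frac{q_t}{p_t}\mathbb E_\pi[x_{g'}\nabla_ef].
$$

Put $z_e=\varepsilon_es_e-\bar\varepsilon n_e$ and $\varepsilon_e'=\varepsilon_e+(\varepsilon_e-\bar\varepsilon)q_t/p_t$. The two identities yield

$$
\mathbb E_\pi[z_e\nabla_ef]=\sum_{g\subset e}\mathbb E_\pi[\psi_{e,g}\nabla_gf],\qquad\psi_{e,g}=(\varepsilon_e-\bar\varepsilon)\sigma_g+\varepsilon_e'c_e(x)\sum_{g'\subset e,\ g'\ne g}\sigma_{g'}x_{g'}. \tag{D.4}
$$

*Routing under $P_t$.* Call $e$ *good* if both of the following hold.

1. The conditional law $P_t(\cdot\mid G^e)$ of $x$ is pointwise within a factor two of $\pi$.
2. For each $g\subset e$, the sets $e'$ with $e'\cap e=g$ and $K_{e'}\setminus\{g\}\subseteq G$ have total weight $\sum w_{e'}\ge\frac12\mu p_t^{\binom D2}$.

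Goodness depends only on $G^e$. Let $r_e=\pi(x)/P_t(x\mid G^e)$ when $e$ is good, and $r_e=0$ otherwise.

Condition 1 fails with probability $O(\delta_e)$. By local independence, the weight in condition 2 has mean $\sum_d\mu_dp_t^{\binom d2-1}+o(1)$ and variance $o(1)$. So condition 2 fails with probability $o(1)$, and

$$
\mathbb E_t|1-r_e|=O(\delta_e)+o(1). \tag{D.5}
$$

Conditioning on $G^e$ in (D.4) gives $\mathbb E_t[r_ez_e\nabla_ef]=\sum_{g\subset e}\mathbb E_t[r_e\psi_{e,g}\nabla_gf]$. Define

$$
\Psi_g=\sum_{e\supset g}w_er_e\psi_{e,g},\qquad \Omega_g=\sum_{e:\,K_e\setminus G=\{g\}}w_e,
$$

$$
\zeta_e=(1-r_e)z_e+\sum_{g\subset e}\frac{\Psi_g}{\Omega_g}\,\mathbb 1[K_e\setminus G=\{g\}] .
$$

If $g\notin G$ and $\Psi_g\ne0$, condition 2 bounds $\Omega_g$ away from zero. Hence $\zeta_e=O(N^{-1/2})$. Moreover, $\nabla_ef=\nabla_gf$ whenever $K_e\setminus G=\{g\}$. Thus $\sum_ew_e\mathbb E_t[z_e\nabla_ef]=\sum_ew_e\mathbb E_t[\zeta_e\nabla_ef]$, which is (D.1).

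*Size of the correction.* Put $\Psi_g^0=\sum_{e\supset g}w_e\psi_{e,g}$. Cauchy–Schwarz gives

$$
\sum_ew_e\mathbb E_t\zeta_e^2\le\frac CN\sum_ew_e\mathbb E_t|1-r_e|+C\sum_g\mathbb E_t(\Psi_g^0)^2 .
$$

The first term integrates to $o(N)$ by (D.3) and (D.5).

In $\Psi_g^0$, the first part of $\psi_{e,g}$ sums to zero by the definition of $\bar\varepsilon$. Expand the square of the remainder as a sum over $e,e'\supset g$. The pairs with $e\cap e'\ne g$ have total weight $O(1/N)$. For the others, local independence and symmetry show that the expectation is

$$
\varepsilon_e'\varepsilon_{e'}'\,C_{|e|,|e'|}(t)\,(s_e-\sigma_g)(s_{e'}-\sigma_g)+o(1/N),
$$

with bounded $C_{|e|,|e'|}(t)$. By (A.2), $\sum_{e\supset g,\,|e|=d}w_e(s_e-\sigma_g)=O(1/N)$. Hence $\mathbb E_t(\Psi_g^0)^2=o(1/N)$, uniformly in $g$ and $t$. Summing over $g$ completes the proof. ∎

## Appendix E. Large sizes: proof of Theorem 4

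Let $n=\lceil C_1\log N\rceil$ and $n'=\lceil C_2\log N\rceil\ge3n$, with constants chosen below. Suppose that all sizes are at least $n'$.

For a node set $T$ with $|T|\le n'+1$, let $\mathrm{ex}(T)$ be the sum of $|e\cap T|-2$ over its heavy hyperedges. By (A.3),

$$
\mathbb E\,N^{3\,\mathrm{ex}(T)/4}\le\exp\Big(\sum_{v\ge3}2\mu|T|^v(DN^{-1/4})^{v-2}\Big)\le2 .
$$

Thus $\mathbb P(\mathrm{ex}(T)\ge x)\le2N^{-3x/4}$. The non-heavy hyperedges cover the pairs of $T$ independently, each with probability at most $p_*=1-e^{-2\mu}$. The following three properties hold with high probability.

**(a) Two hyperedges share at most five nodes.** By (A.3), the expected number of violations, including repeated copies, is $O(N^6(D/N)^8)=o(1)$.

**(b) Every $n$-clique has more than $0.6n$ nodes in one hyperedge.** A union bound gives $\mathrm{ex}(T)<1.5n$ for all $n$-sets $T$. Suppose that no hyperedge has more than $0.6n$ nodes in $T$. Since $\binom v2\le(v-2)(v+3)/2$ for $v\ge3$, heavy hyperedges cover at most $0.45n^2+O(n)$ pairs. The other hyperedges must then cover at least $0.04n^2$ specified pairs. This has probability at most $p_*^{0.04n^2}\le N^{-2n}$ for large $C_1$, which beats the union bound over $T$.

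**(c) For each hyperedge $e$ and node $i\notin e$, at least $n$ of the first $n'$ nodes of $e$ are not adjacent to $i$.** Fix $e$ and $i$. The adjacencies in question do not depend on $A_e$. Let $T$ consist of those $n'$ nodes and $i$. With probability at least $1-2N^{-9/2}$ we have $\mathrm{ex}(T)\le5$, so heavy hyperedges cover at most ten of the pairs at $i$. For large $C_2$, a Chernoff bound shows that the other hyperedges leave at least $n+10$ of these pairs uncovered, with probability at least $1-N^{-4}$. The expected number of choices of a hyperedge $e$ and a node $i$ is $O(N^3)$, so the claim follows.

Now let $T$ be a clique with $|T|\ge n$. Two $n$-subsets of $T$ that differ in one node receive from (b) hyperedges that share at least $0.2n-1>5$ nodes. By (a), these coincide. So all $n$-subsets of $T$ receive the same hyperedge $e(T)$, and $|T\setminus e(T)|<n$.

If $T\ne e(T)$, then $|T|<|e(T)|$. This is clear when $T\subset e(T)$. Otherwise, (c) gives $|e(T)\setminus T|\ge n$.

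The algorithm has two steps.

1. For each $n'$-set $S$, form the union of $S$ and its common neighbors. Keep it as a candidate if it is a clique.
2. Discard each candidate that shares at least $2n$ nodes with a strictly larger candidate.

By (c), every hyperedge is a candidate. A candidate $T$ that is not a hyperedge shares more than $2n$ nodes with the larger candidate $e(T)$, and is discarded. If a candidate $T$ shares $2n$ nodes with a hyperedge $e$, then $|e(T)\cap e|>n$. So $e(T)=e$ by (a), and $|T|\le|e|$. No hyperedge is therefore discarded. The output is $H$, and the running time is $N^{O(\log N)}$. ∎
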